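\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\jb}{\bar\jmath}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Distributed recursive binary identification under tampering: the sharp regret constant and the cost of the network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We study the estimation of a $p$-dimensional parameter by $n$ networked sensors whose one-bit readings are flipped with known probabilities. Guo and Zhang proved that the accumulated regret is $O(\log r_t)$, where $r_t$ is the total regressor energy. The normalized coefficient in their proof is of order $n^2p$. We construct a multiscale recursive projection algorithm whose coefficient is arbitrarily close to $p/4$ when the flips are independent across nodes, and we show that $p/4$ is optimal on every connected graph. The network enters only through an additive term that does not grow with time. We determine this term for every graph and every profile of attack strengths, up to a factor that is at most doubly logarithmic in the diameter. For equally attacked nodes it is $O(n\sqrt p)$ whatever the topology, and with the dimension and signal level fixed the minimax regret over $T$ steps is $\Theta(n+\log T)$. The upper bounds hold at all times, under feedback, and without excitation. If the noise densities are bounded, $O(\log r_t)$ messages per link suffice.
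\end{abstract}

\section{Introduction}

A network of sensors can identify a parameter that none of its members could identify alone. For linear regression, Xie, Zhang and Guo \cite{XZG} established this without independence or persistent excitation. Extending the theory of Lai and Wei \cite{LW}, they showed that diffusion least squares has accumulated regret $O(\log r_t)$, where $r_t$ is the total energy of the regressors. Recursive projection methods for binary sensors were developed in \cite{WZZ,ZZG}, and bit-flip attacks were treated in \cite{GPX,WKGZ}. The work closest to ours is that of Guo and Zhang \cite{GZ}. For a network with tampered binary observations, they proved that the regret and the Lyapunov energy are $O(\log r_t)$ almost surely, and they deduced consistency under a cooperative excitation condition.

This theory leaves two issues open. The first is the \emph{size of the network}. Inequalities (32), (33), (36) and (38) of \cite{GZ} bound the normalized regret by $(2+o(1))n^2p\log r_t$. The explicit bound for least squares in \cite[Remark 3.3 of the arXiv version]{XZG} also has a coefficient of order $n^2p$. Using traces in place of largest eigenvalues in \cite{GZ} lowers the order to $np$, but $n$ isolated sensors already achieve that. These bounds therefore show no gain in prediction from cooperation.

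The second issue is the \emph{topology}. Distant data arrive late. For adversarial losses, the delay multiplies $p\log T$ in the logarithmic bounds of \cite{QEZ}; see \cite{QZW} for a decentralized problem in which each agent is evaluated on the losses of all agents. In stochastic problems the cost of delay can be additive \cite{DGSX,HPF}. Even so, a single global estimator has about $nD$ samples in transit on a graph of diameter $D$, and this number can be of order $n^2$. Van der Hoeven, Hadiji and van Erven \cite{HHE} showed, for convex losses, that local clusters can do much better than one global learner. We are led to ask: \emph{what is the smallest regret that a given network can guarantee from tampered bits, when the regressors are generated by arbitrary feedback?}

The paper makes two contributions.
\begin{enumerate}
\item We give a multiscale recursive projection algorithm and a finite-time growth bound that contains the regret and convergence rates of \cite{GZ}. For independent flips, the normalized regret is at most
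\[
(1+4\alpha)\,\frac p4\,\log\big(1+\mathrm{const}\cdot r_t\big)+O_\alpha(p+\Gamma\N).
\]
Here $\alpha>0$ is arbitrarily small, $\N$ is an explicit sum over the balls of the graph, and $\Gamma\le\log\log(17+D)$. If the flips are arbitrarily dependent across nodes, the bound holds with an extra factor $n$. An explicit version of the algorithm, valid for bounded noise densities, sends $O(\log r_t)$ messages per link, whereas diffusion sends one at every step.

\item We prove a lower bound for all distributed algorithms, on every connected graph and for every profile of attack strengths. It shows that the constant $p/4$ is exact and that the term $\N$ is necessary. Up to absolute constants, only the factor $\Gamma$ separates the two bounds. For equally attacked nodes this gap disappears on vertex-transitive graphs and in the worst case over graphs.
\end{enumerate}

Several tools are borrowed. The projected quasi-Newton step and its Lyapunov function follow \cite{ZZG,GZ}, and the use of local clusters against delay follows \cite{HHE}. Down-weighting samples of large leverage appears in \cite{HZZG}, implicit mini-batch steps in \cite{WWS}, and communication triggered by information growth in \cite{WHCW}. Our noise estimate combines Gaussian mixtures \cite{APS} with a PAC-Bayesian change of measure \cite{Cat}. Our critical scales are a version of the facility-location radii of \cite{MP}. The new ingredients are a rule that routes each sample through a cascade of clusters, so that only one estimator pays a cost growing with time, and a covering argument that matches the cost of the others to the lower bound.

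Section 2 describes the model and the algorithm. Section 3 proves the upper and lower bounds. Section 4 evaluates them on examples, and Section 5 concludes.

\subsection{Preliminaries}

{\bf Notation.} We write $[n]=\{1,\dots,n\}$, $\|x\|_U^2=x^\top Ux$, and $\preceq$ for the semidefinite order. The identity matrix is $I_p$, an indicator is $I\{\cdot\}$, and $|K|$ is the cardinality of a set $K$. Logarithms are natural unless a base is shown. The letter $c$ denotes an absolute constant, which may change between occurrences.

{\bf Communication graph.} The nodes $[n]$ form an undirected graph $G$ with distance $\dist$ and diameter $D$. Its balls are $B(i,r)=\{j:\dist(i,j)\le r\}$. In step $k$, each node sees its regressor, chooses its estimate, receives its bit, and may then exchange messages once with its neighbors.

\section{Model Formulation}

\subsection{Model Description}

We use the model of \cite{GZ}. At node $i\in[n]$ and time $k\ge0$,
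\[
y_{k+1,i}=\varphi_{k,i}^\top\theta+w_{k+1,i},\qquad s^0_{k+1,i}=I\{y_{k+1,i}\le C\},
\]
with an unknown $\theta\in\mathbb R^p$ and a known threshold $C$. The node observes $\varphi_{k,i}$ and a tampered bit $s_{k+1,i}$. Let $\{\F_k\}$ be a filtration to which the regressors, noises and bits are adapted. Given $\F_k$ and $s^0_{k+1,i}$, a one is turned into a zero with probability $p_i$, and a zero into a one with probability $q_i$. The numbers $p_i,q_i\in[0,1)$ are known.

Node $i$ predicts its output with an estimate $\theta_{k,i}$. As in \cite{GZ}, its regret is the squared difference between the adaptive and the optimal predictor,
\[
R_{k,i}=\big(\varphi_{k,i}^\top(\theta_{k,i}-\theta)\big)^2 .
\]

\subsection{Conditional Law of the Received Bits}

Let $F_{k,i}$ be the distribution function of $w_{k+1,i}$ given $\F_k$, known to node $i$ at time $k$. With $\delta_i=1-p_i-q_i$, we have $\E[s_{k+1,i}\mid\F_k]=q_i+\delta_iF_{k,i}(C-\varphi_{k,i}^\top\theta)$. A node with $\delta_i=0$ is blind. We allow blind nodes and require only that some $\delta_i\ne0$. Define
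\[
\tilde s_{k+1,i}(\eta)=s_{k+1,i}-q_i-\delta_iF_{k,i}(C-\varphi_{k,i}^\top\eta),\qquad
\varepsilon_{k+1,i}=\tilde s_{k+1,i}(\theta).
\]
Let $\chi\ge1$ be a constant such that, for all $k$ and all $\F_k$-measurable $z_1,\dots,z_n$,
\begin{equation}\label{chi}
\E\Big[\exp\Big(\sum_iz_i\varepsilon_{k+1,i}\Big)\Bigm|\F_k\Big]\le\exp\Big(\frac\chi8\sum_iz_i^2\Big).
\end{equation}
By Hoeffding's lemma, a centered variable $Z$ with range of length $h$ has $\E e^Z\le e^{h^2/8}$. Hence $\chi=1$ is valid when the bits are conditionally independent across nodes. This is the case when the noises are conditionally independent, as assumed in \cite{GZ}, and the flips are drawn independently. The value $\chi=n$ is always valid, since the sum has range of length at most $\sum_i|z_i|$. The algorithm does not use $\chi$.

\subsection{Assumptions and the Network Term}

\noindent{\bf Assumption 1 (Parameter set).} The parameter lies in a known compact convex set $\Omega$, and $L=\max_{\eta\in\Omega}\|\eta\|>0$.

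\noindent{\bf Assumption 2 (Regressors).} Each $\varphi_{k,i}$ is $\F_k$-measurable, and $\|\varphi_{k,i}\|\le M$ for a known $M>0$.

\noindent{\bf Assumption 3 (Noises).} Each $F_{k,i}$ has a density $f_{k,i}$, which is at least a known $f_{\min}>0$ on $[C-LM,C+LM]$.

\noindent{\bf Assumption 4 (Graph).} $G$ is connected.

\medskip
These conditions are all assumed in \cite{GZ}. Put
\[
\beta_i=\delta_if_{\min},\qquad x_{k,i}=\beta_i\varphi_{k,i},\qquad \mu_i=\beta_i^2L^2M^2 .
\]
Then $\|x_{k,i}\|^2\le\mu_i/L^2$. Also $\mu_i\le1/4$, because Assumption 3 forces $2LMf_{\min}\le1$. We study the normalized regret
\[
\cR_t=\sum_{k=0}^t\sum_{i=1}^n\beta_i^2R_{k,i}.
\]
It dominates the quantity $\bar\beta^2\sum_{k,i}R_{k,i}$ bounded in \cite{GZ}, where $\bar\beta=\min_i|\beta_i|$. Write $\mu(K)=\sum_{i\in K}\mu_i$, $\bar\mu=\mu([n])$ and $v_i(r)=\mu(B(i,r))$.

\begin{definition}[Network term]
Let $r^\circ$ be the least $r\in\{1,\dots,D\}$ with $r\,v_i(r)\ge p$ for all $i$, or $D+1$ if there is none. Define
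\[
\N=\sum_{i=1}^n\sum_{r=0}^D\phi_i(r),\qquad \phi_i(r)=\frac{p\,\mu_i}{p+r\,v_i(r)},\qquad
\Gamma=\log\log\Big(16+\frac{\bar\mu\,r^\circ}{\N}\Big).
\]
\end{definition}

\begin{remark}
The product $r\,v_i(r)$ measures the information that can be generated and delivered to node $i$ within $r$ steps. Since $\bar\mu\le\N\le(D+1)\bar\mu$, we have $1\le\Gamma\le\log\log(17+D)$.
\end{remark}

\subsection{Multiscale Recursive Projection Algorithm}

For $U\succ0$, let $\Pi_U$ be the projection onto $\Omega$ in the norm $\|\cdot\|_U$. The algorithm has two versions. The \emph{implicit} version needs only Assumptions 1--4, and for it we set $\kappa=1$. The \emph{explicit} version also needs a known $\kappa\ge1$ with $f_{k,i}\le\kappa f_{\min}$ on $[C-LM,C+LM]$. Fix
\[
0<\alpha\le1/10,\qquad \gamma=\alpha^2/(4\kappa).
\]

\noindent{\bf Clusters.} The following construction is carried out once, from $G$ and the $\mu_i$. Let $J\ge0$ be the least integer with $8^J>D$. Define increasing sets
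\[
S_{-1}=\emptyset,\qquad S_j=\{i:8^jv_i(8^j)\ge p\}\quad(0\le j<J),\qquad S_J=[n].
\]
Let $Q_j$ be the least number of balls of radius $12\cdot8^j$ that cover $S_j$, so that $Q_{-1}=0$ and $Q_J=1$. The critical scale of node $i$ is $j_i=\min\{j:i\in S_j\}$. We raise it to
\[
\jb_i=\max\{j_i,\lfloor\log_8(\N/\bar\mu)\rfloor\}\le J .
\]
Let $\bar m\ge0$ be the least integer with $2^{\bar m}\ge J-\min_i\jb_i$. At level $m\in\{0,\dots,\bar m\}$, the \emph{window} of node $i$ consists of the $2^m$ integers $j$ with $\lfloor j/2^m\rfloor=\lfloor\jb_i/2^m\rfloor+2$. They satisfy
\begin{equation}\label{window}
2^m<j-\jb_i<3\cdot2^m .
\end{equation}
If the window lies in $[0,J)$, the node picks the smallest minimizer of $Q_j$ in it. Otherwise it picks $J$. In both cases the chosen $j$ satisfies $\jb_i\le j<\jb_i+3\cdot2^m$, and so $i\in S_j$.

Divide the nodes that pick $j$ into at most $Q_j$ clusters, each within distance $12\cdot8^j$ of a center. For such a cluster $K$, put $h_K=24\cdot8^j$. This defines a partition $\cP_m$ of $[n]$. Clusters of different levels are regarded as distinct. By \eqref{window}, $\cP_{\bar m}$ consists of the single \emph{top} cluster $[n]$. For $K\in\cP_m$ and $i\in K$, set
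\begin{equation}\label{par}
Y_m=2^{10(2^m-1)},\quad \Lambda_K=p+\frac{h_K\mu(K)}{Y_m},\quad
\lambda_K=\frac{3\Lambda_K}{\gamma L^2},\quad a_{K,i}=\frac{\gamma\mu_i}{3\Lambda_KY_m}.
\end{equation}

\noindent{\bf Slots and blocks.} Cluster $K$ communicates along a shortest-path tree rooted at its center, with other nodes as relays where needed. It divides time into \emph{slots} of $h_K$ steps. One slot suffices to collect data at the center and return an answer. Consecutive slots are grouped into \emph{blocks} $[t_b,t_{b+1})$, $b\ge0$, with $t_0=0$. The cluster maintains pairs $(\eta_b,U_b)$ by Algorithm~\ref{alg}. We omit the index $K$ when the cluster is clear.

\begin{algorithm}[ht]
\caption{Multiscale Recursive Projection under Binary Tampering}\label{alg}
{\bf Initialization.} In each cluster $K$, let $\eta_{-1}=\eta_0=\Pi_{I_p}(0)$ and $U_{-1}=U_0=\lambda_KI_p$.

\smallskip
{\bf Selection.} At time $k$, node $i$ offers its sample to its clusters in the order $m=\bar m,\bar m-1,\dots$. A cluster $K$ that is in its block $b$ assigns the weight
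\[
\rho_{k,i}=\min\big\{1,\ a_{K,i}/\|x_{k,i}\|^2_{U_{b-1}^{-1}}\big\},\qquad \rho_{k,i}=1\text{ if }x_{k,i}=0 .
\]
If $\rho_{k,i}<1$, the cluster \emph{declines}, keeps the sample with this weight, and the next level is tried. If $\rho_{k,i}=1$, it \emph{accepts}, the node sets $\theta_{k,i}=\eta_{b-1}$, and all lower levels assign weight $0$.

\smallskip
{\bf Closing a block.} In the implicit version, every block has two slots. In the explicit version, each member checks at the end of each slot whether its sum of $\rho_{k,i}\|x_{k,i}\|^2_{U_{b-1}^{-1}}$ over the block has reached $\gamma/(3|K|)$. The first time this happens to any member, an alarm is spread during the next slot, and the block closes at the end of that slot.

\smallskip
{\bf Combination.} During the first slot of block $b+1$, the center collects
\[
H_b=\sum\rho_{k,i}\,x_{k,i}x_{k,i}^\top,\qquad g_b(\eta)=\sum\rho_{k,i}\,\tilde s_{k+1,i}(\eta)\,x_{k,i},
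\]
summed over $i\in K$ and $t_b\le k<t_{b+1}$. It returns
\begin{equation}\label{update}
U_{b+1}=U_b+H_b,\qquad \eta_{b+1}=\Pi_{U_b}\big(\eta_b-U_b^{-1}g_b(\bar\eta_b)\big),
\end{equation}
where $\bar\eta_b=\eta_{b+1}$ in the implicit version and $\bar\eta_b=\eta_{b-1}$ in the explicit version.
\end{algorithm}

Level $0$ accepts every sample offered to it, since $Y_0=1$ gives $\|x_{k,i}\|^2_{U_{b-1}^{-1}}\le\mu_i/(L^2\lambda_K)=a_{K,i}$. The implicit step is well defined. Indeed, $\beta_i\tilde s_{k+1,i}(\eta)$ is a continuous nondecreasing function of $\varphi_{k,i}^\top\eta$, so $g_b$ is the gradient of a convex function. Equation \eqref{update} characterizes the unique minimizer over $\Omega$ of that function plus $\frac12\|\eta-\eta_b\|^2_{U_b}$.

\begin{remark}
In the implicit version, the members forward the samples of a block, with their functions $F_{k,i}$, to the center. In the explicit version, only the sums $H_b$ and $g_b(\eta_{b-1})$ are accumulated and added along the tree, so a message contains $O(p^2)$ numbers. In neither version does the storage grow with time.
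\end{remark}

\section{Main Results}

Let $\hat\theta_k$ be the estimate $\eta_{b-1}$ that the top cluster uses at time $k$. Every node knows it. Put
\[
r_t=e+\sum_{k=0}^t\sum_i\|\varphi_{k,i}\|^2,\qquad
\cI_t=\sum_{k=0}^t\sum_i\beta_i^2\varphi_{k,i}\varphi_{k,i}^\top,\qquad
\ell_t=\log\det\Big(I_p+\frac{L^2}{p}\cI_t\Big).
\]
The inequality $\log\det(I_p+A)\le p\log(1+\tr A/p)$, valid for $A\succeq0$, gives
\begin{equation}\label{ell}
\ell_t\le p\log\Big(1+\frac{\min\{L^2f_{\min}^2r_t,\ \bar\mu(t+1)\}}{p^2}\Big).
\end{equation}
The following theorem separates the growth in time from the effect of the graph.

\begin{theorem}[Growth bounds]\label{main}
Let Assumptions 1--4 hold and run Algorithm~\ref{alg}, assuming $f_{k,i}\le\kappa f_{\min}$ on $[C-LM,C+LM]$ if the explicit version is used. There are a deterministic $\tau<\infty$ and a random variable $X\ge0$, with $\E X\le1$ and $\Pr\{X\ge u\}\le e^{1-u}$, such that almost surely, for all $t\ge0$,
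\begin{gather}
\cR_t\le\cB_t:=(1+4\alpha)\frac\chi4\,\ell_t+\frac c{\alpha^2}(\kappa+\chi+\chi X)(p+\Gamma\N),\label{m1}\\
\|\hat\theta_t-\theta\|^2_{\cI_t}\le\cB_t+4\tau .\label{m2}
\end{gather}
Moreover, $\theta_{k,i}\ne\hat\theta_k$ for at most $\tau/\mu_i$ values of $k$ if $\mu_i>0$, and for none if $\mu_i=0$.
\end{theorem}

The proof uses three lemmas. The first concerns only the graph.

\begin{lemma}[Cost of the clusters]\label{cost}
With $\Lambda^{(m)}=\sum_{K\in\cP_m}\Lambda_K$,
\[
\Sigma:=\sum_{m=0}^{\bar m}2^m\Lambda^{(m)}\le c\,(p+\Gamma\N).
\]
\end{lemma}

\noindent{\bf Proof.} \emph{(i) Discretization of $\N$.} Define
\[
\omega_{i,-1}=\frac{\mu_i}{8p},\qquad
\omega_{i,j}=\frac{8^j\mu_i}{\max\{p,8^jv_i(8^j)\}}\quad(0\le j<J),\qquad W_j=\sum_i\omega_{i,j}.
\]
Thus $\omega_{i,j}=8^j\mu_i/p$ whenever $i\notin S_j$. For $0\le j<J$ we have $8^j\le D$. Since $\phi_i$ is nonincreasing,
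\[
p\,\omega_{i,j}\le2\cdot8^j\phi_i(8^j)\le\frac{16}7\sum_{8^{j-1}<r\le8^j}\phi_i(r).
\]
Also $p\,\omega_{i,-1}\le\phi_i(0)$. Using $8^{j_i}\mu_i=8p\,\omega_{i,j_i-1}$ and $8^{\jb_i}\le8^{j_i}+\N/\bar\mu$, we obtain
\begin{equation}\label{disc}
p\sum_{j=-1}^{J-1}W_j\le3\N,\qquad \sum_i8^{\jb_i}\mu_i\le25\N .
\end{equation}

\noindent\emph{(ii) The covering numbers.} We claim that
\begin{equation}\label{rec}
Q_j\le\tfrac12Q_{j-1}+4W_{j-1}+W_j,\qquad 0\le j<J .
\end{equation}
Let $r=8^j$, and let $Z'$ be the set of centers of a smallest cover of $S_{j-1}$ by balls of radius $3r/2$. Among the nodes of $S_j$ at distance more than $r$ from $S_{j-1}$, choose a maximal set $Z''$ with pairwise distances above $2r$. The balls $B(z,r)$, $z\in Z''$, are disjoint, avoid $S_{j-1}$, and have $\mu$-mass at least $p/r$. Each contributes at least $1/8$ to $W_{j-1}$, so $|Z''|\le8W_{j-1}$.

Every node of $S_j$ is within $3r$ of $Z'\cup Z''$. Discard the centers that have no node of $S_j$ within $3r$. Form an auxiliary graph on the remaining centers by joining two of them when their distance is at most $8r$.

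Suppose that $z$ is isolated in this graph, and let $z^*$ maximize $v_i(r)$ over $i\in S_j\cap B(z,3r)$. Consider $i\in B(z^*,r)\subset B(z,4r)$. If $i\in S_j$, then $i$ is within $3r$ of a center. That center is within $7r$ of $z$ and hence equals $z$, so $v_i(r)\le v_{z^*}(r)$. If $i\notin S_j$, then $r\,v_i(r)<p\le r\,v_{z^*}(r)$. In both cases $\omega_{i,j}\ge\mu_i/v_{z^*}(r)$, so $B(z^*,r)$ contributes at least $1$ to $W_j$. These balls are disjoint for different isolated centers. There are therefore at most $W_j$ isolated centers.

On the other centers, two-color a spanning forest of the auxiliary graph and keep the smaller color class. Each removed center is within $8r$ of a kept one. The kept and the isolated centers cover $S_j$ with radius $11r$, and their number is at most $\frac12(Q_{j-1}+8W_{j-1})+W_j$. This proves \eqref{rec}. Summing it and using \eqref{disc} gives
\begin{equation}\label{sumQ}
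\sum_{j=0}^{J-1}Q_j\le10\sum_{j=-1}^{J-1}W_j\le30\,\N/p .
\end{equation}

\noindent\emph{(iii) The number of clusters.} Let $\mathcal U_m$ be the union of those level-$m$ windows that lie in $[0,J)$. Distinct windows of one level are disjoint, and a minimizer of $Q_j$ is picked in each. The scale $J$ gives at most one cluster. Hence
\[
2^m|\cP_m|\le2^m+\sum_{j\in\mathcal U_m}Q_j .
\]
Since $Q_j\ge1$ for $j\ge\min_i\jb_i$, the definition of $\bar m$ gives $\sum_{m\le\bar m}2^m\le2+4\sum_{j<J}Q_j$.

Let $\sigma=\max_i\jb_i-\min_i\jb_i$. If $j\in\mathcal U_m\cap\mathcal U_{m'}$ with $m'\ge m+2$, then \eqref{window} gives $\sigma>2^{m'}-3\cdot2^m\ge2^{m'-2}$. Thus each $j$ lies in at most $3+\log_2(1+\sigma)$ of the sets $\mathcal U_m$. By definition, $8^{j_i-1}<r^\circ$ and $8^{\jb_i}>\N/(8\bar\mu)$. So $8^\sigma\le\max\{1,64\bar\mu r^\circ/\N\}$, and $3+\log_2(1+\sigma)\le c\,\Gamma$. With \eqref{sumQ}, this yields
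\[
p\sum_m2^m|\cP_m|\le c\,(p+\Gamma\N).
\]

\noindent\emph{(iv) The loads.} At level $m$, node $i$ picks a scale below $\jb_i+3\cdot2^m$. By \eqref{disc},
\[
\sum_{K\in\cP_m}\frac{h_K\mu(K)}{Y_m}\le\frac{24\cdot2^{9\cdot2^m}\cdot25\,\N}{2^{10(2^m-1)}}=c\,2^{-2^m}\N .
\]
Since $\sum_m2^m2^{-2^m}<\infty$, the lemma follows from (iii) and \eqref{par}.\hfill$\square$

\begin{lemma}[Leverage and declined samples]\label{lev}
Let $K\in\cP_m$. Every block, whether or not it closes, satisfies
\begin{equation}\label{small}
\tr(U_{b-1}^{-1}H_b)\le\gamma,\qquad H_b\preceq\gamma U_{b-1},\qquad U_b+H_b\preceq(1+2\gamma)U_{b-1}.
\end{equation}
The sum of $\mu_i$ over all samples $(k,i)$ that $K$ ever declines is at most $12p\Lambda_KY_m^2/\gamma$.
\end{lemma}

\noindent{\bf Proof.} A sample of node $i$ adds at most $a_{K,i}$ to the trace. One slot therefore adds at most $h_K\sum_{i\in K}a_{K,i}\le\gamma/3$. The slots before the last two of a block add at most $\gamma/3$ in total, by the closing rule. The same bound covers all the slots of a block that never closes. This proves the first inequality in \eqref{small}. The second follows from it, and the third from the second applied to blocks $b$ and $b-1$.

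Take any finite initial segment of the declined samples, in time order, and let $P$ be its sum of $\mu_i$. Starting from $\lambda_KI_p$, add the matrices $\rho xx^\top$ of these samples one at a time. Let $U'$ be the matrix just after a sample of node $i$ from block $b$ is added. Then $U'\preceq2U_{b-1}$ by \eqref{small}, and $\rho\|x\|^2_{U_{b-1}^{-1}}=a_{K,i}$ because the sample was declined. So the log-determinant increases by
\[
-\log\big(1-\rho\|x\|^2_{(U')^{-1}}\big)\ge\rho\|x\|^2_{(U')^{-1}}\ge a_{K,i}/2 .
\]
The total trace added is at most $P/L^2$. Hence
\[
\frac{\gamma P}{6\Lambda_KY_m}\le p\log\Big(1+\frac{\gamma P}{3p\Lambda_K}\Big).
\]
For $z=\gamma P/(3p\Lambda_KY_m)$, this reads $z\le2\log(1+zY_m)\le2\sqrt{zY_m}$. Thus $z\le4Y_m$.\hfill$\square$

\medskip
For a cluster $K$, with its own weights, write
\[
\cI_t^K=\sum_{k\le t}\sum_{i\in K}\rho_{k,i}x_{k,i}x_{k,i}^\top,\qquad \ell_t^K=\log\det(I_p+\cI_t^K/\lambda_K),
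\]
and let $\eta(k)=\eta_{b-1}$ when $k$ is in block $b$.

\begin{lemma}[One cluster]\label{one}
For each cluster $K$ there is $X_K\ge0$ with $\Pr\{X_K\ge u\}\le e^{-u}$ such that, almost surely and for all $t$, each of
\[
\sum_{k\le t}\sum_{i\in K}\rho_{k,i}\big(x_{k,i}^\top(\eta(k)-\theta)\big)^2
\qquad\text{and}\qquad\|\eta(t)-\theta\|^2_{\cI_t^K}
\]
is at most $(1+4\alpha)\frac\chi4\ell_t^K+2\lambda_KL^2+\frac\chi\alpha X_K$.
\end{lemma}

\noindent{\bf Proof.} Put $u_b=\eta_b-\theta$ and $V_b=\|u_b\|^2_{U_b}$. Projections are nonexpansive, so $V_{-1}=V_0\le\lambda_KL^2$. Set $d_{-1}=0$ and, for a closed block $b$,
\begin{gather*}
d_b=\|u_{b+1}-u_b\|^2_{U_b},\qquad \xi_b=g_b(\theta)=\sum\rho_{k,i}\varepsilon_{k+1,i}x_{k,i},\\
A_b=\|u_{b-1}\|^2_{H_b},\qquad A_b^+=\|u_{b+1}\|^2_{H_b},\qquad E_b=\|u_{b+1}-u_{b-1}\|^2_{H_b}.
\end{gather*}
The weighted regret of block $b$ is $A_b$. By \eqref{small},
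\begin{equation}\label{Eb}
E_b\le2\gamma(d_b+d_{b-1}).
\end{equation}

\noindent\emph{(i) The projection step.} Since $\theta\in\Omega$, the optimality condition for \eqref{update} gives
\[
\big(U_b(u_{b+1}-u_b)+g_b(\bar\eta_b)\big)^\top u_{b+1}\le0 .
\]
For $\eta\in\Omega$, we have $\tilde s_{k+1,i}(\eta)-\varepsilon_{k+1,i}=(\bar f/f_{\min})\,x_{k,i}^\top(\eta-\theta)$. Here $\bar f$ is the average of $f_{k,i}$ between $C-\varphi_{k,i}^\top\eta$ and $C-\varphi_{k,i}^\top\theta$, or $f_{\min}$ if these points coincide. Both points lie in $[C-LM,C+LM]$. Therefore $g_b(\bar\eta_b)=\xi_b+\tilde H_b(\bar\eta_b-\theta)$ for a symmetric $\tilde H_b\succeq H_b$, and $\tilde H_b\preceq\kappa H_b$ in the explicit version. The identity $2(u_{b+1}-u_b)^\top U_bu_{b+1}=V_{b+1}-A_b^+-V_b+d_b$ now gives
\begin{equation}\label{step}
V_{b+1}-V_b\le-d_b+A_b^+-2(\bar\eta_b-\theta)^\top\tilde H_bu_{b+1}-2\xi_b^\top u_{b+1}.
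\end{equation}

\noindent\emph{(ii) The noise term.} The weights and block boundaries up to time $k$ are functions of the regressors up to time $k$. Thus the $t_b$ are stopping times, $\rho_{k,i}$ is $\F_k$-measurable, and $(u_b,U_b)$ is $\F_{t_b}$-measurable. Let $\psi_b(y)=y^\top\xi_b-\frac\chi8\|y\|^2_{H_b}$. For an $\F_{t_b}$-measurable $y$, the exponentials of the partial sums of $\psi_b(y)$ over time form a nonnegative supermartingale, by \eqref{chi} and $\rho_{k,i}^2\le\rho_{k,i}$. Optional stopping gives
\[
\E\big[e^{\psi_b(y)}I\{t_{b+1}<\infty\}\bigm|\F_{t_b}\big]\le1 .
\]
Put $\nu=4\alpha/\chi$. Let $\mathsf P_b$ and $\mathsf P_b'$ be the Gaussian laws with common covariance $\frac\nu{1-\alpha}U_b^{-1}$ and means $-\nu u_b$ and $-\nu u_{b+1}$. Define $Z_b=\int e^{\psi_b}d\mathsf P_b$ if $t_{b+1}<\infty$, and $Z_b=0$ otherwise. By Fubini's theorem, $\prod_{b<N}Z_b$ is a nonnegative supermartingale for $\{\F_{t_N}\}$, starting at $1$. By Ville's maximal inequality, $X_K=\sup_{N\ge0}\sum_{b<N}\log Z_b$ satisfies $\Pr\{X_K\ge u\}\le e^{-u}$.

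On each sample path, Jensen's inequality gives
\begin{align*}
\log Z_b&\ge\int\psi_b\,d\mathsf P_b'-\mathrm{KL}(\mathsf P_b'\,\|\,\mathsf P_b)\\
&=-\nu\xi_b^\top u_{b+1}-\frac\chi8\Big(\nu^2A_b^++\frac\nu{1-\alpha}\tr(U_b^{-1}H_b)\Big)-\frac{\nu(1-\alpha)}2d_b .
\end{align*}
Multiplying by $2/\nu$, we obtain
\begin{equation}\label{noise}
-2\xi_b^\top u_{b+1}\le\alpha A_b^++(1-\alpha)d_b+\frac{\chi\tr(U_b^{-1}H_b)}{4(1-\alpha)}+\frac\chi{2\alpha}\log Z_b .
\end{equation}

\noindent\emph{(iii) The drift term.} In both versions,
\begin{equation}\label{drift}
(1+\alpha)A_b^+-2(\bar\eta_b-\theta)^\top\tilde H_bu_{b+1}\le-(1-2\alpha)A_b+\frac\kappa\alpha E_b .
\end{equation}
In the implicit version, the left side is at most $-(1-\alpha)A_b^+$, and Young's inequality gives $A_b^+\ge(1-\alpha)A_b-E_b/\alpha$. In the explicit version, polarization gives $2u_{b-1}^\top\tilde H_bu_{b+1}\ge A_b+A_b^+-\kappa E_b$. The left side is then at most $\alpha A_b^+-A_b+\kappa E_b$, and we use $A_b^+\le2A_b+2E_b$ and $\kappa+2\alpha\le\kappa/\alpha$.

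\noindent\emph{(iv) Summation.} Combining \eqref{step}--\eqref{drift},
\[
V_{b+1}-V_b+(1-2\alpha)A_b\le\frac\kappa\alpha E_b-\alpha d_b+\frac{\chi\tr(U_b^{-1}H_b)}{4(1-\alpha)}+\frac\chi{2\alpha}\log Z_b .
\]
By \eqref{Eb} and $4\kappa\gamma=\alpha^2$, the first two terms on the right have a nonpositive sum over $b<N$. The eigenvalues of $U_b^{-1}H_b$ lie in $[0,\gamma]$, so
\begin{equation}\label{logdet}
\tr(U_b^{-1}H_b)\le(1+\gamma)\log\frac{\det U_{b+1}}{\det U_b}.
\end{equation}
Hence, for every $N$ with $t_N\le t$,
\[
V_N+(1-2\alpha)\sum_{b<N}A_b\le\Psi_t:=\lambda_KL^2+\frac{\chi(1+\gamma)}{4(1-\alpha)}\ell_t^K+\frac\chi{2\alpha}X_K .
\]
Now let $t$ lie in block $N$. By \eqref{small}, that block adds at most $\gamma V_{N-1}\le\gamma\Psi_t$ to the weighted regret, and $\|u_{N-1}\|^2_{\cI_t^K}\le(1+2\gamma)\Psi_t$. Both quantities in the lemma are thus at most $(\frac1{1-2\alpha}+\gamma)\Psi_t$. For $\alpha\le1/10$ and $\gamma\le\alpha^2/4$, this factor is at most $2$, and its product with $\frac{1+\gamma}{1-\alpha}$ is at most $1+4\alpha$.\hfill$\square$

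\medskip
\noindent{\bf Proof of Theorem \ref{main}.} Each sample is accepted by one cluster, which gives it weight $1$ and supplies $\theta_{k,i}$. Summing Lemma~\ref{one} over all clusters gives
\begin{equation}\label{total}
\cR_t\le(1+4\alpha)\frac\chi4\sum_K\ell_t^K+\frac6\gamma\sum_K\Lambda_K+\frac\chi\alpha\sum_KX_K .
\end{equation}
For the top cluster, $\lambda_K\ge p/L^2$ and so $\ell_t^K\le\ell_t$.

Now let $K\in\cP_{m-1}$ with $1\le m\le\bar m$, and let $O_K$ be the sum of $\mu_i$ over all samples ever offered to $K$. These samples were declined at level $m$. By Lemma~\ref{lev},
\[
\sum_{K\in\cP_{m-1}}O_K\le12pY_m^2\Lambda^{(m)}/\gamma .
\]
Using $\Lambda_K\ge p$ and $\log(1+z)\le2\log Y_m+z/Y_m^2$, we get
\begin{align*}
\sum_{K\in\cP_{m-1}}\ell_t^K&\le\sum_{K\in\cP_{m-1}}p\log\Big(1+\frac{\gamma O_K}{3p^2}\Big)\\
&\le2p\,|\cP_{m-1}|\log Y_m+4\Lambda^{(m)}\le28\cdot2^{m-1}\Lambda^{(m-1)}+4\Lambda^{(m)}.
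\end{align*}
Consequently, for all $t$,
\begin{equation}\label{alldet}
\sum_K\ell_t^K\le\ell_t+32\Sigma .
\end{equation}

There are at most $\Sigma$ clusters. Let $X$ be the average of the $X_K$. By convexity, $\E(X-u)_+\le e^{-u}$ for $u\ge0$, which gives $\E X\le1$ and $\Pr\{X\ge u+1\}\le e^{-u}$. By \eqref{alldet} and Lemma~\ref{cost}, the right side of \eqref{total} is at most $\cB_t$. This proves \eqref{m1}.

Finally, let $K$ be the top cluster and $\tau=12p\Lambda_KY_{\bar m}^2/\gamma$. Only declined samples contribute to $\cI_t-\cI_t^K$, so this matrix has trace at most $\tau/L^2$ by Lemma~\ref{lev}. Since $\|\hat\theta_t-\theta\|\le2L$, the second bound of Lemma~\ref{one} gives \eqref{m2}. The last assertion also follows from Lemma~\ref{lev}, because $\theta_{k,i}=\hat\theta_k$ unless the top cluster declines, and a sample with $x_{k,i}=0$ is never declined.\hfill$\square$

\medskip
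We now draw the consequences for regret, communication and estimation.

\begin{theorem}[Accumulated regret and communication]\label{regret}
Under the conditions of Theorem~\ref{main}, $\cR_t=O(\log r_t)$ almost surely, and
\[
\limsup_{t\to\infty}\frac{\cR_t}{\log r_t}\le(1+4\alpha)\frac{\chi p}4\qquad\text{a.s. on }\{r_t\to\infty\}.
\]
In the explicit version, each link carries at most $c\,n\kappa\alpha^{-2}(\ell_t+p+\Gamma\N)=O(\log r_t)$ messages up to time $t$.
\end{theorem}

\noindent{\bf Proof.} The regret bounds follow from \eqref{m1} and \eqref{ell}. In the explicit version, a closed block has $\tr(U_{b-1}^{-1}H_b)\ge\gamma/(3n)$. By $U_b\preceq(1+\gamma)U_{b-1}$ and \eqref{logdet}, it raises $\log\det U_b$ by at least $\gamma/(4n)$. So cluster $K$ starts at most $1+4n\ell_t^K/\gamma$ blocks by time $t$. Each block uses each link of the cluster's tree at most four times, twice for the alarm and twice for the combination. Sum over $K$, and apply \eqref{alldet} and Lemma~\ref{cost}.\hfill$\square$

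\begin{theorem}[Parameter convergence]\label{param}
Under the conditions of Theorem~\ref{main}, almost surely on $\{r_t\to\infty\}$,
\[
\limsup_{t\to\infty}\ \frac{\lambda_{\min}(\cI_t)}{\log r_t}\ \max_i\|\theta_{t,i}-\theta\|^2\le(1+4\alpha)\frac{\chi p}4 .
\]
In particular, all nodes are consistent if $\log r_t=o(\lambda_{\min}(\cI_t))$.
\end{theorem}

\noindent{\bf Proof.} For large $t$, every $\theta_{t,i}$ equals $\hat\theta_t$. Apply \eqref{m2} and \eqref{ell}.\hfill$\square$

\begin{remark}
When no node is blind, $\sum_{k,i}R_{k,i}\le\cR_t/\bar\beta^2$ and $\cI_t\succeq\bar\beta^2\sum_{k,i}\varphi_{k,i}\varphi_{k,i}^\top$. Thus the implicit version attains the rates of Theorems 4 and 5 of \cite{GZ} under the assumptions made there. (If $r_t$ stays bounded, the error rate is trivial.) The error constant in \cite{GZ} also contains the reciprocal of the smallest entry of a power of the mixing matrix, which can be exponential in $D$. No graph constant appears in Theorem~\ref{param}. Each node enters $\cI_t$ with its own $\beta_i$, so one heavily attacked node does not degrade the contribution of the others.
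\end{remark}

It remains to show that \eqref{m1} is essentially the best possible. Fix $G$, $p$, numbers $L,M,f_{\min}>0$ with $2LMf_{\min}\le1$, and $\delta_i\in(-1,1]$, not all zero. Let $\Omega$ be the ball of radius $L$ about the origin. Define
\[
\cR_T^*=\inf\,\sup\,\E\,\cR_{T-1}.
\]
The supremum is over all $\theta\in\Omega$, all flip probabilities with $1-p_i-q_i=\delta_i$, and all regressors and noises satisfying Assumptions 2--3, with conditionally independent bits. The infimum is over all distributed algorithms that know the flip probabilities and noise laws. Randomization, unlimited memory and unlimited message sizes are allowed. Since messages travel one link per step, $\theta_{k,i}$ can use $s_{k'+1,j}$ only if $k'<k$ and $\dist(i,j)\le k-k'$.

\begin{theorem}[Minimax regret]\label{minimax}
On every connected graph,
\[
\lim_{T\to\infty}\frac{\cR_T^*}{\log T}=\frac p4 .
\]
If $\lfloor T/p\rfloor\ge\max\{D+1,\,p/\bar\mu\}$, then
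\[
\frac1{120}\Big[p\log\Big(1+\frac{\bar\mu T}{p^2}\Big)+\N\Big]\le\cR_T^*\le c\,\Big[p\log\Big(1+\frac{\bar\mu T}{p^2}\Big)+\Gamma\N\Big].
\]
\end{theorem}

\noindent{\bf Proof.} \emph{Upper bounds.} Take expectations in \eqref{m1} for the implicit version, with $\chi=1$, and use \eqref{ell}. Since $\alpha$ is arbitrary, $\limsup\cR_T^*/\log T\le p/4$. The choice $\alpha=1/10$ gives the finite-time bound. The additive $p$ is absorbed because $\bar\mu T\ge p^2$.

\emph{Lower bounds.} We use the van Trees inequality \cite{GL} in the following form. Let a scalar have prior density $a^{-1}\cos^2(\pi z/2a)$ on $[-a,a]$, whose Fisher information is $\pi^2/a^2$. Suppose that the data take finitely many values, with positive probabilities that are smooth in the scalar, and have Fisher information at most $\mathsf I$. Then every estimator has Bayes mean-square error at least $1/(\mathsf I+\pi^2/a^2)$.

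Take independent flips with $p_i=q_i=(1-\delta_i)/2$. Take independent noises, uniform on the interval of length $1/f_{\min}$ centered at $C$. Then
\[
\Pr\{s_{k+1,i}=1\mid\F_k\}=\tfrac12-\beta_i\varphi_{k,i}^\top\theta .
\]
Fix $0<\zeta<1$, and give the coordinates $\theta^{(l)}$ independent priors as above, with $a=\zeta L/\sqrt p$. Then $\theta\in\Omega$. Let $N=\lfloor T/p\rfloor$. In phase $l\in[p]$, which consists of the times $(l-1)N\le k<lN$, let every regressor be $M$ times the $l$th unit vector. Let later regressors be zero.

A bit of node $j$ from phase $l$ has Fisher information
\[
\frac{\beta_j^2M^2}{1/4-(\beta_jM\theta^{(l)})^2}\le\frac{4\mu_j}{L^2(1-\zeta^2)}
\]
about $\theta^{(l)}$. The bits of the other phases are independent of $\theta^{(l)}$ and of phase $l$. We condition on them and on the randomness of the algorithm. At time $k=(l-1)N+r$, with $0\le r<N$, node $i$ can use at most $r$ bits of phase $l$ from each node of $B(i,r)$, and none from other nodes. Since $R_{k,i}=M^2(\theta_{k,i}^{(l)}-\theta^{(l)})^2$, the van Trees inequality, summed over nodes, times and phases, gives
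\begin{equation}\label{lb}
\cR_T^*\ge\sum_{i=1}^n\sum_{r=0}^{N-1}\frac{p\,\mu_i}{\pi^2p/\zeta^2+4r\,v_i(r)/(1-\zeta^2)} .
\end{equation}
As $v_i(r)\le\bar\mu$, the right side is at least $(1-\zeta^2)\frac p4\log T-O(1)$. Letting $T\to\infty$ and then $\zeta\to0$ proves the limit.

For $\zeta=1/2$, \eqref{lb} gives $40\,\cR_T^*\ge\sum_i\sum_{r<N}\phi_i(r)$. This sum is at least $\N$, because $N>D$. It is also at least
\[
\sum_{r<N}\frac{p\bar\mu}{p+r\bar\mu}\ge p\log\Big(1+\frac{\bar\mu N}p\Big)\ge\frac p2\log\Big(1+\frac{\bar\mu T}{p^2}\Big).
\]
Averaging these two bounds with weights $1/3$ and $2/3$ finishes the proof.\hfill$\square$

\section{Examples}

We evaluate the network term analytically in three cases. The horizon $T$ is as in Theorem~\ref{minimax}.

\smallskip
\noindent{\bf Equally attacked nodes on any graph.} Let $\mu_i=\mu_0$ for all $i$. Connectedness gives $v_i(r)\ge\mu_0r$ for $r\le D$. Hence $r^\circ\le\lceil\sqrt{p/\mu_0}\,\rceil\le2\sqrt{p/\mu_0}$ and
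\[
n\mu_0\le\N\le n\mu_0\Big(1+\int_0^\infty\frac{p\,dr}{p+\mu_0r^2}\Big)\le3n\sqrt{p\mu_0}.
\]
Since $\log\log(16+z)\le2+z$,
\[
\Gamma\N\le2\N+\bar\mu r^\circ\le8n\sqrt{p\mu_0}\le4n\sqrt p .
\]
For fixed $p$ and $\mu_0$, Theorem~\ref{minimax} therefore gives $\cR_T^*=\Theta(n+\log T)$, uniformly over all connected graphs.

On a path, $r\,v_i(r)\le3\mu_0r^2$, so $\N\ge n\sqrt{p\mu_0}/4$ if $n\ge\sqrt{p/\mu_0}$. For smaller $n$, we have $n\sqrt{p\mu_0}\le p$, which the logarithmic term absorbs. Thus the largest minimax regret among connected graphs on $n$ nodes is, up to absolute constants,
\[
p\log\big(1+n\mu_0T/p^2\big)+n\sqrt{p\mu_0}.
\]

\noindent{\bf Vertex-transitive graphs.} Suppose in addition that $v_i(r)$ does not depend on $i$. Then $\phi_i(r)\ge\mu_0/2$ for $r<r^\circ$, so $\Gamma\le\log\log18$. The two bounds of Theorem~\ref{minimax} then agree up to an absolute constant. On the complete graph, $\N$ has order $n\mu_0$. On a $d$-dimensional torus with equal sides, $v_i(r)$ has order $\mu_0r^d$ for $1\le r\le D$, and $\N$ has order $n\mu_0\min\{D,(p/\mu_0)^{1/(d+1)}\}$, with constants depending on $d$.

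\smallskip
\noindent{\bf The location of the attack.} On a path with $n=m^2$ nodes, let $m$ nodes have $\mu_i=\mu_0$ and let the others be blind. Keep $p$ and $\mu_0$ fixed. If the informative nodes are adjacent, they satisfy $v_i(r)\ge\mu_0\min\{r,m\}$, and $\N=O(m)$. If they are spaced $m$ apart, they satisfy $v_i(r)=\mu_0$ for $r<m$, and $\N\ge mp\log(1+\mu_0m/p)$. The order of the network term thus depends on where the attacked nodes are, even when their number is fixed.

\section{Conclusion}

With independent flips, a network of tampered binary sensors can match the leading regret of a single estimator that sees all the data. The sharp coefficient is $p/4$ on every connected graph, and the graph contributes an additive term governed by the attack-weighted growth of its balls. The upper bounds hold under feedback and without excitation, and they give a convergence rate whose asymptotic constant is free of the graph.

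The algorithm needs the graph in advance to form its clusters, and our absolute constants are large. We have not determined whether the factor $\Gamma$ can be removed on all graphs, or whether the diffusion algorithm of \cite{GZ} itself satisfies comparable bounds. As in \cite{GZ}, the flip probabilities are assumed known.

\end{document}
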